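# Beyond Parameter Selection: The Price of an Unknown Test Distribution in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stopping rules for kernel-based gradient descent attain optimal rates in several norms at once, and this property has been proposed as a remedy for covariate shift. This paper asks whether any estimator can be minimax optimal, up to logarithmic factors, under all test distributions at once. The answer is negative already for additive splines in three variables. We construct a training distribution under which every estimator exceeds the minimax risk of some test distribution by a factor $\exp(c\sqrt{\log n})$, even when it is given that many unlabeled test points. The same bound holds for a smooth kernel on $[0,1]$ with uniform inputs. The hard test distributions come from Reed–Muller codes. We also show that additive splines in three variables are a universal instance: up to a polynomial change of the sample size, their price dominates that of every Hölder kernel with nonvanishing diagonal, in every fixed dimension.

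## 1 Introduction

A predictor is usually trained before anyone knows how its error will be measured. Under covariate shift the error metric is the $L^2$ norm of a test distribution $Q$, which may be revealed only at deployment. This matters for parameter selection, since the best amount of regularization depends on $Q$. For the first-order Sobolev kernel with uniform inputs, the best ridge parameter has order $n^{-2/3}$ when $Q$ is uniform and order $n^{-1}$ when $Q$ is a point mass (Wang, 2023, Example 2.5).

Three approaches have been developed: the worst-case method, the target-aware method and the metric-adaptive method. The worst-case method tunes an estimator for a class of shifts, such as those with a bounded likelihood ratio (Ma et al., 2023). It needs little information, but its optimality concerns the hardest member of the class. The target-aware method builds $Q$ into the estimator (Lei et al., 2021; Pathak et al., 2024). It attains the minimax risk of that particular $Q$, but requires knowing it. The metric-adaptive method looks for one estimator that serves many metrics. For kernel-based gradient descent (KGD), Blanchard et al. (2019) and Liu et al. (2026) give stopping rules that adapt to both the prediction norm and the kernel norm. Liu et al. (2026) deduce a sup-norm bound and propose it as a way to handle covariate shift without distributional information.

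It is natural to hope that the third method can match the second up to logarithmic factors. For regular designs, single estimators are nearly minimax in all $L^p$ norms (Nemirovski, 1985; Donoho et al., 1995; Lepski et al., 1997), and the known conflict between global and pointwise risks costs a logarithm (Cai et al., 2007). Moreover, a Hölder kernel in fixed dimension distinguishes only polynomially many inputs at statistical precision. Every test distribution is essentially a mixture of these, and a union bound over them costs $\log n$.

This paper shows that the hope fails. Our test distributions are indexed by the words of an error-correcting code. A single test point reveals only a few symbols of the codeword, so polynomially many test points suffice. The whole test distribution reveals the codeword, and with it the one direction that needs to be estimated. An estimator that knows this direction faces a one-dimensional problem. An estimator that does not must search among too many directions.

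There are three contributions. First, we prove a lower bound of $\exp(c\sqrt{\log n})$ on the price of not knowing $Q$. It exceeds every power of $\log n$, applies to all estimators, and holds for a textbook kernel (Theorem 1) and, with a constructed kernel, for uniform inputs (Theorem 2). To our knowledge, earlier lower bounds of this kind in fixed dimension were logarithmic. Second, we prove that three-variable additive splines are universal for the problem (Theorem 3). Third, we show that every upper bound on their price yields an upper bound for a class of codes (Corollary 4). We do not determine the exact price. Our lower bound is $n^{o(1)}$, and whether the price is polynomial remains open.

Section 2 defines the price and reviews earlier work. Section 3 states the results, and Section 4 discusses them. All proofs are in the appendices.

## 2 Adaptation to the test distribution

### 2.1 The price of adaptation

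Let $K$ be a Mercer kernel on a compact set $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$ and $K_x=K(x,\cdot)$. The sample $D$ consists of $n$ independent pairs
$$
x_i\sim\rho_X,\qquad y_i=f(x_i)+\xi_i,\qquad \xi_i\sim N(0,1),\qquad \|f\|_K\le 1,
$$
with noise independent of the inputs. For a probability measure $Q$ on $\mathcal X$, write $\|g\|_Q^2=\int g^2\,dQ$. The minimax risk for a known test distribution is
$$
M_n(Q)=\inf_{\tilde f}\ \sup_{\|f\|_K\le1}\mathbb E\|\tilde f-f\|_Q^2,
$$
where $\tilde f$ may depend on $Q$. Estimators may be randomized throughout.

**Definition 1 (Price).** For a family $\mathcal Q$ of test distributions and an integer $m\ge0$, let
$$
\Pi_{n,m}(\mathcal Q)=\inf_{\hat f}\ \sup_{Q\in\mathcal Q}\ \frac{\sup_{\|f\|_K\le1}\mathbb E\|\hat f-f\|_Q^2}{M_n(Q)},
$$
where $\hat f$ is computed from $D$ and $m$ independent unlabeled points drawn from $Q$. The same ratio is defined for a fixed design $x_1,\dots,x_n$. We write $\Pi_K(n)$ for its supremum over fixed designs with at most $n$ points, when $m=0$ and $\mathcal Q$ contains all probability measures.

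Our main example is the additive spline kernel on $[0,1]^3$,
$$
K_+(x,x')=1+\sum_{r=1}^3\min(x_r,x_r').
$$
Its space consists of the functions $f(x)=f(0)+g_1(x_1)+g_2(x_2)+g_3(x_3)$, with $g_r$ absolutely continuous and $g_r(0)=0$. The norm is given by $\|f\|_{K_+}^2=f(0)^2+\sum_r\int_0^1(g_r')^2$.

Two comments clarify the definition.

⋄ **What the estimator knows.** It may use $K$, $\rho_X$, the noise level, the radius and the family $\mathcal Q$. Its output need not lie in $\mathcal H_K$, and its running time is unrestricted. A lower bound therefore covers KGD with any data-driven stopping rule, including rules that stop at different times for different inputs.

⋄ **What the benchmark measures.** Each $Q$ is compared with its own minimax risk. A large price means that knowing $Q$ is valuable, whether or not $Q$ is a difficult target.

### 2.2 Related works

• **Norm-adaptive stopping rules.** The rules of Blanchard et al. (2019) and Liu et al. (2026) treat norms generated by the kernel and the training distribution. Our results do not contradict their bounds. They show that this kind of adaptivity cannot be extended to all test distributions.

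• **Classes of shifts.** Kernel ridge regression is minimax up to a logarithm over shifts with bounded likelihood ratio (Ma et al., 2023). Nearest-neighbor methods are nearly minimax over classes of source–target pairs under Hölder smoothness (Kpotufe and Martinet, 2021; Zamolodtchikov, 2026). In well-specified parametric models, maximum likelihood is nearly minimax for large samples without target information (Ge et al., 2024).

• **Target-aware estimators.** Pathak et al. (2024) characterize minimax risks such as $M_n(Q)$ up to constants. Wang (2023) uses unlabeled test points to select a ridge parameter. Our theorems bound from below the number of unlabeled points that any method needs in order to approach $M_n(Q)$.

• **Conflicts between losses.** The closest lower bound we know is that of Cai et al. (2007). Over Besov balls whose global and pointwise rates differ, a globally optimal estimator loses a logarithmic factor pointwise. Proposition 1 below explains why arguments with few metrics give only logarithms.

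• **Borrowed tools.** Encoding a polynomial by its restrictions to lines is standard in low-degree testing (Rubinfeld and Sudan, 1996; Arora and Sudan, 2003), and codes described by local views go back to Tanner (1981). We use the second moment method for Gaussian mixtures (Ingster and Suslina, 2003). Simulating a general linear system by a structured one, an addition at a time, is in the spirit of Kyng and Zhang (2017).

## 3 Theoretical behaviors

### 3.1 Bias and variance on a code

The following standard observation shows how large a hard family must be.

**Proposition 1.** Fix the design. For $l=1,\dots,J$, let $\tilde f_l$ be linear in the responses, with worst-case risk at most $R_l>0$ under $Q_l$. Then a single estimator has worst-case risk at most $32\log(2J)\,R_l$ under every $Q_l$.

To lose more than every power of $\log n$ against linear estimators, one thus needs more than quasi-polynomially many test distributions, all carried by polynomially many points. The next definition supplies them.

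**Definition 2 (Sampled code).** Let $k\ge4$ be an integer. A sampled code of strength $k$ consists of finite sets $S$ and $\Sigma$, a set of codewords $\mathcal C\subset\Sigma^S$, and a nonempty family of blocks $B\subset S$ of common cardinality $b\ge1$, such that:

- **(C1)** Two distinct codewords agree in at most $|S|/k$ positions.
- **(C2)** For a uniformly random block $B$ and every $u:S\to\mathbb R$,
$$
\mathbb E\Big(\frac1b\sum_{s\in B}u(s)-\frac1{|S|}\sum_{s\in S}u(s)\Big)^2\le\frac1{k|S|}\sum_{s\in S}u(s)^2 .
$$
- **(C3)** $|\mathcal C|\ge 2e^kH^{k+1}$, where $H=\max_B|\{c|_B:c\in\mathcal C\}|$.

A *view* is a pair $w=(B,c|_B)$ with $c\in\mathcal C$, and $W$ is the set of views. With $p=|S||\Sigma|$, the *size* of the code is $V=p+b|W|$.

The size counts views and does not count codewords. Since $e^k\le|\mathcal C|\le e^p$, we have $k\le V$.

**Lemma 1.** For every integer $\nu\ge5$ there is a sampled code of strength $2^\nu$ and size at most $2^{7\nu^2}$.

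A code defines a linear prediction problem in $\mathbb R^p=\mathbb R^{S\times\Sigma}$. Its *rows* are the coordinate vectors $a_i=e_i$ for $i\in S\times\Sigma$ and the vectors
$$
a_w=\sum_{s\in B}e_{(s,c_s)},\qquad w=(B,c|_B)\in W.
$$
The $\ell^1$ norms of the rows sum to $V$. For $c\in\mathcal C$, let $P_c$ be the law of $(B,c|_B)$ for a uniformly random block, and put
$$
\theta_c=|S|^{-1/2}\sum_{s\in S}e_{(s,c_s)},\qquad \mu=b/\sqrt{|S|}.
$$
Then $\|\theta_c\|=1$, $\mu^2\ge 1/V$, and $\langle a_w,\theta_c\rangle=\mu$ for every $w$ in the support of $P_c$.

**Proposition 2.** Consider a sampled code of strength $k$.

(a) For every $c\in\mathcal C$ and $\theta\in\mathbb R^p$,
$$
\mathbb E_{w\sim P_c}\big(\langle a_w,\theta\rangle-\mu\langle\theta_c,\theta\rangle\big)^2\le\mu^2\|\theta\|^2/k .
$$

(b) Let $c\in\mathcal C$ and $\tau\in\{-1,1\}$ be uniform and independent. Given these, let $w_0,\dots,w_m$ be independent draws from $P_c$, with $m\le k$. Let $y=\tau A\theta_c+\xi$, where $A$ is a fixed matrix with $\|A\|^2\le k/8$ and $\xi$ is an independent standard Gaussian vector. Then every randomized function $g$ satisfies
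$$
\mathbb E\big(g(y,w_0,\dots,w_m)-\tau\big)^2\ge1/4 .
$$

Part (a) says that under $P_c$ it suffices to estimate the single number $\langle\theta_c,\theta\rangle$. If each coordinate of $\theta$ is observed with variance of order $1/k$, the squared bias and the variance are both of order at most $\mu^2/k$. Part (b) says that without knowledge of $c$ even the sign of the correct prediction is uncertain, so the risk is at least of order $\mu^2$.

### 3.2 Realizing a code by a kernel

We next transfer this gap to kernel regression.

**Definition 3 (Realization).** Let $\beta,\eta>0$ and $\sup_xK(x,x)\le4$. The pair $(K,\rho_X)$ realizes a code at scale $(\beta,\eta)$ if there are disjoint measurable sets, called *sites*, on each of which every $f\in\mathcal H_K$ is constant. The sites are one *output* $Z_j$ for each row $a_j$ and between $1$ and $2V+1$ *anchors*, and they satisfy:

- **(R1)** Coordinate outputs have mass $\beta$, view outputs have mass $\beta/V$, and each anchor has mass at least $24V^4\beta$.
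- **(R2)** Each row has a fixed signed sum $\Lambda_j$ of evaluations on distinct anchors, and each $f\in\mathcal H_K$ has a vector $\theta(f)\in\mathbb R^p$, such that
$$
\|\theta(f)\|\le\|f\|_K,\qquad f(Z_j)=\sqrt\eta\,\langle a_j,\theta(f)\rangle+\Lambda_j(f)\quad\text{for all }j. \tag{1}
$$
- **(R3)** There are measurable $\varphi_j:\mathcal X\to[0,1]$ with $\varphi_j=1$ on $Z_j$, such that the sets $\{\varphi_j>0\}$ are disjoint and have mass at most $2\rho_X(Z_j)$. For each $\theta\in\mathbb R^p$ there is $f_\theta\in\mathcal H_K$ with $\|f_\theta\|_K\le2\|\theta\|$ and $f_\theta=\sqrt\eta\sum_j\langle a_j,\theta\rangle\varphi_j$ almost everywhere under $\rho_X$.

Given a realization, let $Q_c$ be the test distribution that draws $w\sim P_c$ and then a point from $\rho_X$ conditioned on $Z_w$. By (R1), $dQ_c/d\rho_X\le V/\beta$.

**Proposition 3.** Suppose that $(K,\rho_X)$ realizes a code of strength $k$ and size $V$ at scale $(\beta,\eta)$, where
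$$
n_*\ge(32V/\beta)^2,\qquad \eta=\frac{k}{32n_*\beta}. \tag{2}
$$
Then for all $n_*\le n\le2n_*$ and $m\le k$,
$$
\Pi_{n,m}(\{Q_c:c\in\mathcal C\})\ge k/3200\qquad\text{and}\qquad\Pi_K(n)\ge k/3200 .
$$

The following lemma shows that three additive components can implement any integer matrix. The first component stores the parameter and the second stores partial sums. The third makes a pair of design points reveal only a difference.

**Lemma 2.** Let $I\subset[0,1]$ be a closed interval of length $\omega>0$. Let $a_1,\dots,a_J\in\mathbb Z^p$ be nonzero, let $V\ge\max\{p,\sum_j\|a_j\|_1\}$ be an integer, and let $0<\eta\le\omega/(2V)$. There are distinct points of $(I\cup\{0\})^3$, namely outputs $Z_1,\dots,Z_J$ and at most $2V+1$ anchors, with the following properties. The origin is an anchor, and each of the other points has a coordinate in the interior of $I$.

(a) Property (R2) holds for $K_+$.

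(b) For each $\theta\in\mathbb R^p$ there is $f_\theta$ with $f_\theta(Z_j)=\sqrt\eta\langle a_j,\theta\rangle$ and
$$
\|f_\theta\|_{K_+}^2\le(1+82\eta V^4/\omega)\|\theta\|^2 .
$$
It vanishes at the anchors and at every point with no coordinate in the interior of $I$.

### 3.3 Lower bounds and universality

Write
$$
\Gamma_\varepsilon(n)=\exp\Big(\tfrac1{13}\sqrt{\varepsilon\log n}\Big).
$$
This function grows faster than every power of $\log n$.

**Theorem 1.** Let $K=K_+$ and $0<\varepsilon\le1$. There is a distribution $\rho_X$ on $[0,1]^3$, independent of $n$, with the following property. For every sufficiently large $n$ there is a finite family $\mathcal Q_n$ of test distributions, each satisfying $dQ/d\rho_X\le n^\varepsilon$, such that
$$
\Pi_{n,m}(\mathcal Q_n)\ge\Gamma_\varepsilon(n)\qquad\text{for all }m\le\Gamma_\varepsilon(n).
$$

The training distribution in Theorem 1 is atomic and has dependent coordinates. The next theorem shows that a regular design alone does not remove the obstruction.

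**Theorem 2.** Let $s\ge1$ be an integer and $0<\varepsilon\le1/(s+1)$. There is a Mercer kernel on $[0,1]$, $s$ times continuously differentiable in each variable and with $1\le K(x,x)\le2$, for which the conclusion of Theorem 1 holds with $\rho_X$ uniform.

In both theorems the noise is Gaussian and the regression function lies in the unit ball of $\mathcal H_K$. No smoothness or noise parameter is unknown, so the entire loss comes from not knowing $Q$. Table 1 places the results next to earlier ones.

**Table 1.** Adapting to a family of error metrics.

| Metrics | Benchmark | Loss |
|---|---|---|
| Prediction and kernel norms (Liu et al., 2026) | Rates under source and polynomial capacity conditions | Constant |
| Shifts with bounded likelihood ratio (Ma et al., 2023) | Hardest shift in the class | At most logarithmic |
| Global and pointwise risks (Cai et al., 2007) | Minimax risk of each metric | Logarithmic |
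| All test distributions (Theorems 1 and 2) | Minimax risk of each metric | At least $\exp(c\sqrt{\log n})$ |

Lemma 2 does not depend on the code, and it leads to a comparison between kernels.

**Assumption 1.** $K$ is a Mercer kernel on $[0,1]^d$ with $K(x,x)\ge1$, and the map $x\mapsto K_x\in\mathcal H_K$ is Hölder continuous with some positive exponent.

After normalization this includes Gaussian, Matérn, Wendland and tensor-product spline kernels.

**Theorem 3.** For every $d$ and every $K$ satisfying Assumption 1, there is a constant $C$ such that for all sufficiently large $n$,
$$
\Pi_K(n)\le2\,\Pi_{K_+}(n^C).
$$

**Corollary 4.** For all sufficiently large $n$, $\Pi_{K_+}(n)\ge\Gamma_1(n)$. Moreover, $\Pi_{K_+}(n)=n^{o(1)}$ holds if and only if $\Pi_K(n)=n^{o(1)}$ holds for every kernel satisfying Assumption 1. Finally, every sampled code satisfies
$$
k\le3200\,\Pi_{K_+}\big(3072^2V^{12}\big).
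$$

## 4 Further discussion

Adaptivity to a few norms and adaptivity to all test distributions are different problems. A stopping rule can achieve the first. No estimator achieves the second within polylogarithmic factors, even for a smooth kernel on an interval. Unlabeled test data can therefore be necessary for minimax prediction in low dimension, and in more than polylogarithmic quantity.

The main open question is whether the exponent of the minimax risk can always be attained without knowing $Q$. Corollary 4 reduces this question, for all kernels under Assumption 1, to additive splines in three variables. A family of sampled codes with $k\ge V^c$ would give a negative answer. A positive answer would prove $k=V^{o(1)}$ for all sampled codes, including nonlinear ones. We know of no such bound, and it resembles the open lower-bound problems for locally decodable codes that began with Katz and Trevisan (2000). We also leave open whether two additive components suffice in Theorem 1.

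The theorems are asymptotic and their constants are not optimized. They limit what can be proved for a method and do not predict its loss at practical sample sizes.

## Appendix A: Codes and additive representations

**Proof of Lemma 1.** Let $k=2^\nu$, $q=4^\nu$, $S=\mathbb F_q^\nu$ and $\Sigma=\mathbb F_q$. Let $\mathcal C$ be the Reed–Muller code of polynomials of total degree at most $\nu$. The blocks are the affine lines, so $b=q$.

A nonzero polynomial of total degree at most $\nu$ vanishes on at most a fraction $\nu/q$ of $S$ (Schwartz, 1980). Since $\nu/q\le1/k$, (C1) holds.

For (C2), subtracting the mean of $u$ leaves the left side unchanged and does not increase the right side. So assume $\sum_su(s)=0$, and put $v=|S|^{-1}\sum_su(s)^2$. Two distinct points lie on exactly one line. Hence a random pair of distinct points $s,s'$ of a random line is uniform among all distinct pairs, and $\mathbb Eu(s)u(s')=-v/(|S|-1)\le0$. Expanding the square bounds the left side of (C2) by $v/q\le v/k$.

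The restriction of a codeword to a line is a univariate polynomial of degree at most $\nu$, so $H\le q^{\nu+1}$. Also $|\mathcal C|=q^{\binom{2\nu}{\nu}}$ and $2e^k\le q^{k+1}$. Thus (C3) follows from
$$
\binom{2\nu}{\nu}\ge(\nu+2)(2^\nu+1).
$$
At $\nu=5$ this reads $252\ge231$. When $\nu$ increases by one, the left side grows by a factor greater than $3$ and the right side by a factor less than $3$.

There are at most $q^{2\nu}$ lines, so $|W|\le q^{3\nu+1}$ and
$$
V\le q^{\nu+1}+q^{3\nu+2}\le2^{6\nu^2+4\nu+1}\le2^{7\nu^2}.\qquad\blacksquare
$$

**Proof of Lemma 2.** Write $I=[u_0,u_0+\omega]$ and define the knots
$$
u_i=u_0+i\eta\quad(1\le i\le p),\qquad v_h=u_0+\frac{h\omega}{V+1}\quad(1\le h\le V).
$$
Express each $a_j$ as an ordered sum of $\|a_j\|_1$ signed coordinate vectors, called its *steps*. Give the steps of all rows distinct labels $h\in\{1,\dots,V\}$.

If step $h$ is $+e_i$, set $(u_h^+,u_h^-)=(u_i,u_{i-1})$. If it is $-e_i$, exchange the two. Let $v_h^-=v_{h'}$ when $h'$ is the preceding step of the same row, and let $v_h^-=0$ for a first step. The anchors are the origin and the points
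$$
A_h=(u_h^+,v_h^-,v_h),\qquad A_h'=(u_h^-,v_h,v_h).
$$
The output of row $j$ is $Z_j=(0,v_{h(j)},0)$, where $h(j)$ is its last step. These points are distinct and have the stated locations.

For $f=f(0)+g_1+g_2+g_3$, define $\theta_i(f)=(g_1(u_i)-g_1(u_{i-1}))/\sqrt\eta$. The Cauchy–Schwarz inequality gives $\|\theta(f)\|^2\le\int(g_1')^2\le\|f\|_{K_+}^2$. In the difference of a pair of anchors the third component cancels:
$$
f(A_h')-f(A_h)=g_2(v_h)-g_2(v_h^-)-\big[g_1(u_h^+)-g_1(u_h^-)\big]. \tag{A1}
$$
Summing over the steps of row $j$ and using $g_2(0)=0$ gives (1), with
$$
\Lambda_j(f)=f(0)+\sum_{h\text{ in row }j}\big(f(A_h')-f(A_h)\big).
$$
This proves (a).

For (b), take $f_\theta(0)=0$ and prescribe the following values:

- $g_1(u_i)=\sqrt\eta(\theta_1+\dots+\theta_i)$;
- $g_2(v_h)=\sqrt\eta\langle a^{(h)},\theta\rangle$, where $a^{(h)}$ is the sum of the steps of its row up to and including $h$;
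- $g_3(v_h)=-g_1(u_h^-)-g_2(v_h)$.

Set $g_2=g_3=0$ at unused knots. Let all three functions vanish outside the interior of $I$, and interpolate linearly. Then $f_\theta(A_h')=0$ by the choice of $g_3$, and $f_\theta(A_h)=0$ by (A1). The output values are as required.

Since $p\eta\le\omega/2$, we have $\int(g_1')^2\le(1+2\eta p/\omega)\|\theta\|^2$. The knot values of $g_2$ and $g_3$ are at most $\sqrt\eta V\|\theta\|$ and $2\sqrt\eta V\|\theta\|$ in absolute value. Each of these two functions has $V+1\le2V$ pieces of length $\omega/(V+1)$. Therefore
$$
\int(g_2')^2\le16\eta V^4\|\theta\|^2/\omega,\qquad\int(g_3')^2\le64\eta V^4\|\theta\|^2/\omega .
$$
Adding the three bounds proves (b). $\blacksquare$

## Appendix B: Proofs of propositions

**Proof of Proposition 1.** Let $\hat f$ minimize $\max_l\|g-\tilde f_l\|_{Q_l}^2/R_l$ over the unit ball of $\mathcal H_K$, which is compact in $C(\mathcal X)$. Since $f$ is feasible, for every $l'$,
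$$
\frac{\|\hat f-f\|_{Q_{l'}}^2}{R_{l'}}\le4\max_l\frac{\|\tilde f_l-f\|_{Q_l}^2}{R_l}\le8+8\max_lG_l,\qquad G_l=\frac{\|\tilde f_l-\mathbb E\tilde f_l\|_{Q_l}^2}{R_l}.
$$
Each $G_l$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most one. By convexity, $\mathbb Ee^{G_l/4}\le\sqrt2$. Hence $\mathbb E\max_lG_l\le4\log(\sqrt2J)$, and $8+32\log(\sqrt2J)\le32\log(2J)$. $\blacksquare$

**Proof of Proposition 2.** For (a), apply (C2) to $u(s)=\theta_{(s,c_s)}$ and multiply by $b^2$.

For (b), put $\gamma^2=k/8$ and $z=\tau\gamma\theta_c+\xi'$, with $\xi'\sim N(0,I_p)$. Adding independent $N(0,I-AA^\top/\gamma^2)$ noise to $Az/\gamma$ produces an observation with the law of $y$. It therefore suffices to prove the bound with $z$ in place of $y$.

The blocks of the views are independent of $c$. Given the blocks, the restrictions partition $\mathcal C$ into at most $H^{k+1}$ classes. Given the views, $c$ is uniform on one class $\mathcal C'$, and $\tau$ is still independent and uniform. By (C3),
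$$
\mathbb P(|\mathcal C'|<e^k)\le e^kH^{k+1}/|\mathcal C|\le1/2. \tag{B1}
$$

Fix views for which $|\mathcal C'|\ge e^k$. Let $L_\pm$ be the conditional densities of $z$ given $\tau=\pm1$, relative to $N(0,I_p)$. Write $\mathbb E_0$ for expectation under $N(0,I_p)$, and let $c,c'$ be independent and uniform on $\mathcal C'$. The Gaussian moment generating function gives
$$
\mathbb E_0L_\pm^2=\mathbb E\,e^{\gamma^2\langle\theta_c,\theta_{c'}\rangle},\qquad
\mathbb E_0L_+L_-=\mathbb E\,e^{-\gamma^2\langle\theta_c,\theta_{c'}\rangle}.
$$
The inner product is the fraction of positions where $c$ and $c'$ agree. By (C1) it lies in $[0,1/k]$ unless $c=c'$, an event of probability at most $e^{-k}$. Since $k\ge4$,
$$
\mathbb E_0(L_+-L_-)^2=4\,\mathbb E\sinh\big(\gamma^2\langle\theta_c,\theta_{c'}\rangle\big)\le4\sinh(1/8)+2e^{-7k/8}<1 .
$$
It follows that $\mathbb E_0\min(L_+,L_-)=1-\tfrac12\mathbb E_0|L_+-L_-|\ge1/2$.

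For every real $g$ we have $(g-1)^2+(g+1)^2\ge2$. The conditional risk of any estimator of $\tau$ is therefore at least $\mathbb E_0\min(L_+,L_-)\ge1/2$. Together with (B1), this proves (b). $\blacksquare$

**Proof of Proposition 3.** Let $\mathcal G$ be the event that every site $Z$ contains at least $n\rho_X(Z)/2$ training inputs and every set $\{\varphi_j>0\}$ contains at most $4n\rho_X(Z_j)$. These are at most $5V$ conditions, and every site has mass at least $\beta/V$. By Chernoff's bounds and (2),
$$
\mathbb P(\mathcal G^c)\le5Ve^{-n_*\beta/(8V)}\le\sqrt{n_*}\,e^{-4\sqrt{n_*}}\le\frac1{128n_*}. \tag{B2}
$$

*Upper bound for a known $Q_c$.* On $\mathcal G$, let $\bar y(Z)$ and $\bar\xi(Z)$ be the averages of the responses and of the noise on a site $Z$. On the view output $Z_w$, predict
$$
\tilde f(Z_w)=\mu\sum_{i=1}^p\theta_{c,i}\big(\bar y(Z_i)-\Lambda_i(\bar y)\big)+\Lambda_w(\bar y).
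$$
Outside $\mathcal G$, predict zero. With $\theta=\theta(f)$, equation (1) shows that the error on $\mathcal G$ is
$$
\sqrt\eta\big(\mu\langle\theta_c,\theta\rangle-\langle a_w,\theta\rangle\big)
+\mu\sum_i\theta_{c,i}\bar\xi(Z_i)
+\Big[\Lambda_w(\bar\xi)-\mu\sum_i\theta_{c,i}\Lambda_i(\bar\xi)\Big].
$$
By Proposition 2(a), the first term has mean square at most $\eta\mu^2/k$ under $P_c$. Given the inputs, the other two terms are centered and independent. The second has variance at most $2\mu^2/(n\beta)$.

For the third term, each $\Lambda_j(\bar\xi)$ has variance at most
$$
\frac{2(2V+1)}{24V^4n\beta}\le\frac1{4V^3n\beta}.
$$
The absolute values of their coefficients sum to $1+b\le2V$. Its variance is thus at most $1/(Vn\beta)\le\mu^2/(n\beta)$. Since $1/(n\beta)\le32\eta/k$, the risk is at most $97\eta\mu^2/k$ for every design in $\mathcal G$.

Outside $\mathcal G$ the loss is at most $\|f\|_\infty^2\le4$. By (B2) and $\mu^2\ge1/V\ge\beta$, this contributes at most $1/(32n_*)\le\eta\mu^2/k$. Hence
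$$
M_n(Q_c)\le100\,\eta\mu^2/k\qquad\text{for every }c\in\mathcal C. \tag{B3}
$$

*Lower bound for an unknown $Q_c$.* Draw $c$ and $\tau$ as in Proposition 2(b), and take $Q=Q_c$ and $f=\tau f_{\theta_c}/2$. By (R3), $\|f\|_K\le1$, and $f=\tau\sqrt\eta\,\mu/2$ almost everywhere under $Q_c$.

Condition on a design in $\mathcal G$. The design is independent of $(c,\tau)$. The responses equal $\tau A\theta_c+\xi$, where the row of $A$ for an input $x$ is $\tfrac12\sqrt\eta\sum_j\varphi_j(x)a_j^\top$. Since $\sum_w\|a_w\|^2\le V$,
$$
A^\top A\preceq\frac\eta4\cdot4n\Big(\beta I_p+\frac\beta V\sum_wa_wa_w^\top\Big)\preceq2\eta n\beta\,I_p\preceq\frac k8I_p .
$$
The $m$ unlabeled points and a fresh test point are generated from $m+1$ independent views, using randomness that does not depend on $(c,\tau)$. Apply Proposition 2(b) to the prediction at the fresh point, divided by $\sqrt\eta\,\mu/2$. For every estimator, the conditional risk averaged over $(c,\tau)$ is at least $\eta\mu^2/16$.

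Since $\mathbb P(\mathcal G)\ge1/2$, some pair $(c,\tau)$ has unconditional risk at least $\eta\mu^2/32$. Comparison with (B3) proves the first claim. For the second claim, compare the two conditional bounds at any one design in $\mathcal G$, outside the null set allowed by (R3). $\blacksquare$

## Appendix C: Proofs of the theorems and the corollary

The proofs of Theorems 1 and 2 use one code for each dyadic range of sample sizes. For integers $t\ge t_0$, let
$$
I_t=\Big[\frac1{t+1},\frac1t\Big],\qquad\omega_t=\frac1{t(t+1)},\qquad\nu_t=\big\lfloor\sqrt{\varepsilon t}/10\big\rfloor .
$$
Lemma 1 provides a code of strength $k_t=2^{\nu_t}$ and size $V_t\le2^{0.07\varepsilon t}$. Put
$$
\beta_t=\frac{\omega_t}{96V_t^5},\qquad\eta_t=\frac{k_t}{32\cdot2^t\beta_t}\le\frac{3V_t^6}{2^t\omega_t}.
$$
Choose $t_0\ge2$ so large that for all $t\ge t_0$,
$$
\nu_t\ge5,\qquad 2^t\ge\Big(\frac{32V_t}{\beta_t}\Big)^2=\frac{3072^2V_t^{12}}{\omega_t^2},\qquad\frac{V_t}{\beta_t}\le2^{\varepsilon t}. \tag{3}
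$$

Suppose that one pair $(K,\rho_X)$ realizes the $t$-th code at scale $(\beta_t,\eta_t)$ for every $t\ge t_0$. Given $n$, apply Proposition 3 with $t=\lfloor\log_2n\rfloor$ and $n_*=2^t$. The likelihood ratios are at most $n^\varepsilon$ by (3). Moreover,
$$
\log k_t=\frac{\sqrt{\log2}}{10}\sqrt{\varepsilon\log n}-O(1),\qquad\frac{\sqrt{\log2}}{10}>\frac1{13}.
$$
Thus $k_t/3200\ge\Gamma_\varepsilon(n)$ for large $n$, which is the desired conclusion. It remains to construct the two pairs.

**Proof of Theorem 1.** The second inequality in (3) gives $82\eta_tV_t^4/\omega_t\le3$, and in particular $\eta_t\le\omega_t/(2V_t)$. Apply Lemma 2 on $I_t$ to the rows of the $t$-th code. Assign mass $\beta_t$ to each coordinate output, mass $\beta_t/V_t$ to each view output, and mass $24V_t^4\beta_t=\omega_t/(4V_t)$ to each anchor.

The total mass at level $t$ is at most $3\omega_t/4+V_t\beta_t\le\omega_t$, and $\sum_{t\ge t_0}\omega_t\le1/2$. Let $\rho_X$ be the sum of these measures, with the remaining mass placed at the origin.

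Different levels share only the origin, so (R1) holds. Property (R2) is Lemma 2(a). No atom of another level has a coordinate in the interior of $I_t$. Lemma 2(b) therefore gives (R3), with $\varphi_j$ the indicator of $Z_j$. Finally, $K_+(x,x)\le4$. $\blacksquare$

**Proof of Theorem 2.** At level $t$, choose intervals $Z_j$ of length $\beta_t$ for coordinate rows and $\beta_t/V_t$ for view rows. Since $2V_t\beta_t<\omega_t$, they can be placed so that their concentric doubles are disjoint and lie in the interior of $I_t$. Let $\varphi_j$ be a translated and rescaled copy of one smooth bump with values in $[0,1]$, equal to one on $Z_j$ and supported in its double. Define
$$
\Phi_t(x)=\sqrt{\eta_t}\sum_j\varphi_j(x)a_j,\qquad K(x,x')=1+\sum_{t\ge t_0}\langle\Phi_t(x),\Phi_t(x')\rangle .
$$
For $0\le l\le s$,
$$
\sup_x\|\Phi_t^{(l)}(x)\|\le C_s\sqrt{\eta_tV_t}\,(V_t/\beta_t)^s\le C_s'\,t^{2s+1}2^{(0.07\varepsilon(6s+3.5)-0.5)t}\le C_s'\,t^{2s+1}2^{-0.08t},
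$$
where the constants depend only on $s$. The series and its derivatives up to order $s$ in each variable converge uniformly. After increasing $t_0$, we have $1\le K(x,x)\le2$.

Every $f\in\mathcal H_K$ has the form $f(1)+\sum_t\langle\theta^t,\Phi_t\rangle$. The representation is unique because the coordinate rows determine each $\theta^t$. Hence $\|f\|_K^2=f(1)^2+\sum_t\|\theta^t\|^2$.

Take $[1/2,1]$ as the single anchor at every level. With $\rho_X$ uniform, (R1) holds. Property (R2) holds with $\theta(f)=\theta^t$ and $\Lambda_j(f)=f(1)$. Property (R3) holds with $f_\theta=\langle\theta,\Phi_t\rangle$. $\blacksquare$

**Proof of Theorem 3.** Fix a design $(x_i)$ for $K$ with at most $n$ points, and let $M(Q)$ denote its minimax risk. Put $\kappa^2=\sup_xK(x,x)$ and $\delta=n^{-2}$. Implied constants and polynomial bounds below depend only on $K$ and $d$.

*Step 1: a floor for the risk.* By continuity, the cube is covered by finitely many sets, on each of which $K(\cdot,z)\ge1/2$ for some point $z$. For every $Q$, one of these points satisfies $\|K_z\|_Q^2\ge c>0$. The function $g=K_z/(\kappa^2\sqrt n)$ lies in the unit ball and has $\sum_ig(x_i)^2\le1$. The laws of the data under $g$ and $-g$ have total variation distance bounded away from one. The two-point bound gives
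$$
M(Q)\ge c'/n\qquad\text{for every }Q. \tag{4}
$$

*Step 2: the additive design.* By Hölder continuity, partition the cube into polynomially many measurable cells $U_l$ with representatives $t_l$, such that $\|K_x-K_{t_l}\|_K\le\delta$ on $U_l$. Identify the span of all $K_{x_i}$ and $K_{t_l}$ isometrically with $\mathbb R^p$. Let $L=\lceil\sqrt p/\delta\rceil$. Rounding gives nonzero integer rows $a_i$ and $a_l$ with
$$
\|a_i/L-K_{x_i}\|\le\delta,\qquad\|a_l/L-K_{t_l}\|\le\delta .
$$
Let $V$ be the larger of $p$ and their total $\ell^1$ norm. Apply Lemma 2 with
$$
I=[0,1],\qquad r=\lceil82V^4/\delta\rceil,\qquad\eta=1/(rL^2).
$$
The additive design repeats each output $Z_i$ exactly $r$ times and each anchor $r\lceil3V/\delta^2\rceil$ times. It has at most $n^C$ points. The outputs $Z_l$ serve only as test points.

For a distribution $Q$, let $Q^+$ put mass $Q(U_l)$ on $Z_l$. Let $M^+$ denote minimax risk for the additive design. Site averages of the noise satisfy
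$$
r\,\mathbb E\Lambda_j(\bar\xi)^2\le\delta^2\qquad\text{for every row }j. \tag{5}
$$

*Step 3: transferring the benchmark.* We claim that
$$
rM^+(Q^+)\le M(Q)+O(\delta\sqrt n). \tag{6}
$$
Suppose the additive data come from $f^+$ in the unit ball. Regard $\theta(f^+)\in\mathbb R^p$ as a function $f\in\mathcal H_K$, so that $\|f\|_K\le1$. Form
$$
y_i'=\sqrt r\big(\bar y(Z_i)-\Lambda_i(\bar y)\big)=\langle a_i/L,\theta(f^+)\rangle+\sqrt r\,\bar\xi(Z_i)-\sqrt r\,\Lambda_i(\bar\xi).
$$
Given the anchor noise, these variables are independent Gaussians with unit variance. By (5) and the rounding bound, their mean vector is at expected distance $O(\delta\sqrt n)$ from $(f(x_i))_i$. Their law is therefore within total variation $O(\delta\sqrt n)$ of the original model for $f$.

Apply to $(y_i')$ an estimator whose worst-case risk under $Q$ is at most $M(Q)+\delta$, clipped to $[-\kappa,\kappa]$. Call the result $\tilde f$. Its loss is bounded, so
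$$
\mathbb E\|\tilde f-f\|_Q^2\le M(Q)+O(\delta\sqrt n).
$$
For each cell of positive mass, let $\tilde f_l$ and $f_l$ be the $Q$-averages of $\tilde f$ and $f$ on $U_l$. At $Z_l$, predict $\tilde f_l/\sqrt r+\Lambda_l(\bar y)$. By (1), the error multiplied by $\sqrt r$ equals
$$
(\tilde f_l-f_l)+\big(f_l-\langle a_l/L,\theta(f^+)\rangle\big)+\sqrt r\,\Lambda_l(\bar\xi).
$$
Jensen's inequality gives $\sum_lQ(U_l)(\tilde f_l-f_l)^2\le\|\tilde f-f\|_Q^2$. The first term is bounded, and the other two have root mean square $O(\delta)$. This proves (6).

*Step 4: transferring an estimator that does not know $Q$.* Write $\Pi=\Pi_{K_+}(n^C)$. It is at least one by definition, and it is finite by Step 1 applied to $K_+$. Choose an estimator $\hat f^+$ for the additive design whose worst-case risk under every test distribution is at most $\tfrac32\Pi$ times the minimax risk.

Given original data $(y_i)$, simulate additive data as follows. At the anchors use independent standard Gaussians. At $Z_i$ use the $r$ values
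$$
y_i/\sqrt r+\zeta_{ih}-\frac1r\sum_{h'=1}^r\zeta_{ih'},\qquad h=1,\dots,r,
$$
with independent standard Gaussians $\zeta_{ih}$. These values are independent with law $N(f(x_i)/\sqrt r,1)$. For $x\in U_l$, let $\hat f(x)$ be $\sqrt r\,\hat f^+(Z_l)$ clipped to $[-2\kappa,2\kappa]$. This estimator does not depend on $Q$.

Let $\theta$ be the projection of $f$ onto the span identified with $\mathbb R^p$, and put $f^+=f_\theta/(1+\delta)$. By Lemma 2(b), $f^+$ lies in the unit ball and vanishes at the anchors. Also,
$$
\sqrt r\,f^+(Z_i)=f(x_i)+O(\delta),\qquad\sqrt r\,f^+(Z_l)=f(x)+O(\delta)\quad(x\in U_l).
$$
The simulated data are thus within total variation $O(\delta\sqrt n)$ of the additive model for $f^+$. Clipping does not increase the error for $f^+$, and it makes the loss bounded. Hence
$$
\mathbb E\|\hat f-f\|_Q^2\le\tfrac32\Pi\,rM^+(Q^+)+O(\delta\sqrt n).
$$
By (4), (6) and $\delta\sqrt n=n^{-3/2}$, the right side is at most $2\Pi M(Q)$ for large $n$, uniformly in $f$, $Q$ and the design. $\blacksquare$

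**Proof of Corollary 4.** The first claim follows from the construction for Theorem 1 and the fixed-design part of Proposition 3. The equivalence follows from Theorem 3, because $K_+$ itself satisfies Assumption 1.

For the last claim, take any sampled code and set $n_*=3072^2V^{12}$, $\beta=1/(96V^5)$ and $\eta=k/(32n_*\beta)$. The construction in the proof of Theorem 1, with the single interval $[0,1]$, realizes the code at this scale. Proposition 3 then gives $\Pi_{K_+}(n_*)\ge k/3200$. $\blacksquare$
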